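# A Short Proof of the Corrected Human-aligned Generalization Bound by Pairing Source and Target Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can fit its training distribution through features that a human regards as irrelevant, and then fail when those features change. The main theorem of Wang et al. [2022] bounds the error on a new distribution by the training error, a term measuring reliance on such features, and the usual complexity term. We show that this theorem is false as printed, so no proof of it exists at that strength. We then add one assumption relating the two distributions and prove the same inequality, with no additional term or constant. The proof is a pointwise comparison followed by the ordinary *i.i.d.* bound. When the two kinds of features are separated, the added assumption is necessary for the bound to hold for every admissible hypothesis space. For finite hypothesis spaces, we also determine exactly when the printed bound holds.

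## 1 Introduction

Suppose that every triangle in a training set is blue and every circle is yellow. A model can classify the set by shape or by color, and its training error does not reveal which it uses. A natural test is to recolor each training example and see whether the prediction survives.

Wang et al. [2022] turn this test into a generalization bound, their Theorem 3.1 ("The Curse of Universal Approximation"). They count the training examples that are classified correctly but can be made incorrect by changing the *misaligned features*, here the color. They claim that adding the fraction of such examples to the classical bound controls the error on a target distribution.

The example also shows the limit of the test. Recoloring says little about the target unless target examples resemble recolored source examples, and the published assumptions do not require this. Once it is required, the bound has a direct explanation. Pair each training example with an unseen target example. If the model passes the test on the first, it is correct on the second. The unseen examples form an *i.i.d.* target sample, so the classical bound applies to them.

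In this paper we refute the printed statement (Theorem 3.1), prove the corrected one by this pairing (Theorem 3.2), and examine how far the correction is forced (Theorem 3.4). The whole proof of the corrected bound is Appendix A.2, and it uses none of our other results.

## 2 Related Work

We know of no other proof, and no earlier correction, of the theorem of Wang et al. Our argument draws on two lines of work.

**Worst-case Loss and Couplings.** It is well known that worst-case risk bounds the risk on any distribution obtained by moving points within their perturbation sets. For metric balls, this is the relation between adversarial risk and the $\infty$-Wasserstein distance [Khim and Loh, 2018, Lemma 22; Zhu et al., 2020, Lemma 3.3; Yi et al., 2021, Lemma 1]. Campi et al. [2025] give a bound with an additive term for mass that moves too far.

Montasser et al. [2019] show that the worst-case loss class can be far more complex than the hypothesis space, so the classical complexity term cannot simply be reused for it. The closest precedent for our sampling step is Montasser et al. [2024], who apply uniform convergence to transformed copies of a training sample.

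**Assumptions Linking the Domains.** A shared labeling function does not by itself make domain adaptation possible [Ben-David et al., 2010]. A common remedy is to require that the relevant features have the same distribution in both domains [*e.g.*, Nagarajan et al., 2020]. Aaronson et al. [2026] prove transfer when the distributions match on the features used by the labeling function and the hypothesis.

**Relation to Previous Works.** The coupling idea and the condition of matching marginals come from this literature. The setting, the term $c(\theta)$ and its connection to worst-case training are due to Wang et al. We contribute the counterexample, the short derivation of their inequality with its complexity term intact, and the converse statements.

## 3 Generalization of Human-aligned Models through Paired Samples

**Roadmap.** We first recall the definitions and the claimed inequality (3), and show that it can fail. We then state the missing assumption (**A5**) and the corrected theorem. Finally, we study the necessity of **A5** and compare our proof with the original. All proofs are in Appendix A.

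### 3.1 Notations & Background

Let $\mathcal X\subseteq\mathbb R^p$, and let $\Theta$ be a set of maps $\mathcal X\to\{0,1\}$. There are two labeling functions $f_h,f_m:\mathcal X\to\{0,1\}$, called human-aligned and misaligned. The label of $\mathbf x$ is $f_h(\mathbf x)$. The source and target distributions are $\mathbf P_s$ and $\mathbf P_t$. We write
$$\epsilon_{\mathbf P}(\theta)=\mathbb E_{\mathbf x\sim\mathbf P}|\theta(\mathbf x)-f_h(\mathbf x)|,$$
and $\widehat\epsilon_{\mathbf P}(\theta)$ for the corresponding average over a sample from $\mathbf P$. All functions and events are assumed measurable.

Each labeling function $f$ has an *active set* of coordinates $\mathcal A(f,\mathbf x)$. Wang et al. describe it in two ways, which need not agree.

- *By formula:* among the $\mathbf z$ with $f(\mathbf z)=f(\mathbf x)$, take one that agrees with $\mathbf x$ in the fewest coordinates. Those coordinates form the active set.
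- *In words:* it is a smallest set of coordinates whose values at $\mathbf x$ force the value $f(\mathbf x)$.

Our theorems hold under either description and any tie-breaking rule. Put
$$
\begin{aligned}
\mathcal Q(\mathbf x)&=\{\mathbf z\in\mathcal X:\mathbf z\text{ agrees with }\mathbf x\text{ outside }\mathcal A(f_m,\mathbf x)\},\\
\mathcal H(\mathbf x)&=\{\mathbf z\in\mathcal X:\mathbf z\text{ agrees with }\mathbf x\text{ on }\mathcal A(f_h,\mathbf x)\}.
\end{aligned}
$$
For training points $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$, define
$$
\begin{aligned}
d(\theta,f,\mathbf x)&=\max\{|\theta(\mathbf z)-f(\mathbf z)|:\mathbf z\in\mathcal X\text{ agrees with }\mathbf x\text{ on }\mathcal A(f,\mathbf x)\},\\
r_\theta(\mathbf x)&=\max_{\mathbf z\in\mathcal Q(\mathbf x)}|\theta(\mathbf z)-f_h(\mathbf x)|,\\
c(\theta)&=\frac1n\sum_{j=1}^n\mathbb I[\theta(\mathbf x^{(j)})=f_h(\mathbf x^{(j)})]\,r_\theta(\mathbf x^{(j)}).
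\end{aligned}
$$
Here $r_\theta(\mathbf x)$ abbreviates their $r(\theta,\mathcal A(f_m,\mathbf x))$. Their theorem has three assumptions.

- **A1: Classical Bound.** The training points are *i.i.d.* from $\mathbf P_s$, and $\phi=\phi(|\Theta|,n,\delta)$ is a complexity term for ordinary in-distribution learning. That is, with probability at least $1-\delta$ over $n$ *i.i.d.* points from $\mathbf P$,
$$\epsilon_{\mathbf P}(\theta)\le\widehat\epsilon_{\mathbf P}(\theta)+\phi\quad\text{for all }\theta\in\Theta.\tag{1}$$
- **A2: Existence of Misaligned Features.** The functions $f_m$ and $f_h$ differ, but agree $\mathbf P_s$-almost surely.
- **A3: Realized Hypothesis.** If $\theta\in\Theta$ is not constant, $\mathbf x\in\mathcal X$ and $\theta(\mathbf x)=f_h(\mathbf x)$, then $d(\theta,f_h,\mathbf x)\,d(\theta,f_m,\mathbf x)=0$.

Their first example of **A1**, valid for finite $\Theta$ and every $\mathbf P$, is
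$$\phi=\sqrt{\frac{\log|\Theta|+\log(1/\delta)}{2n}}.\tag{2}$$
Their second is $\phi=2\mathcal R(\mathcal L)+\sqrt{\log(1/\delta)/(2n)}$, where $\mathcal R(\mathcal L)$ is the Rademacher complexity of the ordinary loss class under $\mathbf P$. See Mohri et al. [2018] for both.

We use (1) with $\mathbf P=\mathbf P_t$. This choice matters only when $\phi$ depends on the distribution, in which case the original statement does not say which distribution is meant. Appendix B explains this choice, and the reading of "any sample" in the original **A3** as any point of $\mathcal X$.

The claim of Wang et al. is that, under **A1**–**A3**, with probability at least $1-\delta$,
$$\epsilon_{\mathbf P_t}(\theta)\le\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)+\phi(|\Theta|,n,\delta).\tag{3}$$

### 3.2 Failure of the Bound as Printed

**Theorem 3.1 (A Counterexample).** *There is an instance satisfying **A1**–**A3**, with $\mathcal X=\{0,1\}^5$ and $\Theta=\{f_h,f_m\}$, in which every training sample gives*
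$$\widehat\epsilon_{\mathbf P_s}(f_m)=c(f_m)=0,\qquad\epsilon_{\mathbf P_t}(f_m)=1.$$
*Thus (3) fails with probability one whenever $\phi<1$.*

With (2) and $\delta=0.05$, the failure occurs for every $n\ge2$. In the example, color is stored redundantly, so changing a single active set does not change the color.

The failure is not caused by an unrelated target. The human-aligned feature has the same distribution in both domains. Moreover, once both source points have been sampled, every target point matches a training point on that feature. This is the coverage assumption **A4**, which Wang et al. use for a later theorem.

### 3.3 The Corrected Generalization Error Bound

Call $\mathbf z$ a *variant* of $\mathbf x$ if $f_h(\mathbf z)=f_h(\mathbf x)$ and at least one of the following holds:

1. $\mathbf z\in\mathcal Q(\mathbf x)$;
2. $\mathbf z\in\mathcal H(\mathbf w)$ for some $\mathbf w\in\mathcal Q(\mathbf x)$ with $f_h(\mathbf w)=f_h(\mathbf x)\ne f_m(\mathbf w)$.

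In the first case, $\mathbf z$ is a recoloring of $\mathbf x$. In the second, $\mathbf x$ has a misleading recoloring $\mathbf w$, and $\mathbf z$ need only share the shape of $\mathbf w$.

- **A5: Paired Domains.** There is a random pair $(\mathbf x,\mathbf z)$ with $\mathbf x\sim\mathbf P_s$ and $\mathbf z\sim\mathbf P_t$ such that $\mathbf z$ is almost surely a variant of $\mathbf x$.

This assumption mentions neither $\Theta$ nor any risk, and the learner does not need to know the pairing. Suppose, for example, that the input consists of a shape bit, a color bit and any number of other bits. Then **A5** says exactly that triangles are equally frequent in the two domains.

**Theorem 3.2 (The Corrected Bound).** *Under **A1**–**A3** and **A5**, with probability at least $1-\delta$, inequality (3) holds for all $\theta\in\Theta$ simultaneously.*

The key observation is that $\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)$ is exactly the sample mean of $r_\theta$, and $r_\theta(\mathbf x)$ bounds the loss at every variant of $\mathbf x$.

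One can also keep the original assumptions and pay for the unpaired mass.

**Corollary 3.3.** *Assume **A1**–**A3**, with a $\phi$ valid for every distribution. Fix any random pair with marginals $\mathbf P_s$ and $\mathbf P_t$, and let $\tau$ be the probability that its second point is not a variant of its first. Then the conclusion of Theorem 3.2 holds with $\tau$ added to the right side of (3). The coefficient of $\tau$ cannot be lowered.*

### 3.4 Necessity of the Correction

For finite $\Theta$ and *i.i.d.* training points, call the bound *valid for $\Theta$* if, for every $n$ and $\delta$, inequality (3) with the term (2) holds for all $\theta\in\Theta$ with probability at least $1-\delta$. The following condition abstracts the shape and color example. It is used only for the converse.

- **A6: Separated Features.** The space $\mathcal X$ is finite. The distinct sets $\mathcal H(\mathbf x)$ partition it into *cells*, and $f_h$ is constant on each cell. For every $\mathbf x$ in the support of $\mathbf P_s$, we have $\mathcal Q(\mathbf x)\subseteq\mathcal H(\mathbf x)$, and $f_m$ is not constant on $\mathcal Q(\mathbf x)$.

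**Theorem 3.4.**

*(a) The bound is valid for a finite $\Theta$ if and only if $\epsilon_{\mathbf P_t}(\theta)\le\mathbb E_{\mathbf P_s}r_\theta$ for every $\theta\in\Theta$.*

*(b) Under **A2** and **A6**, the following are equivalent:*

- *(i) the bound is valid for every $\Theta$ satisfying **A3**;*
- *(ii) $\mathbf P_s(C)=\mathbf P_t(C)$ for every cell $C$;*
- *(iii) **A5** holds.*

Thus, for separated features, no weaker condition on the two distributions can repair the theorem.

### 3.5 In Comparison to the Original Proof

The original proof introduces an auxiliary risk $\widehat\epsilon_h(\theta)$, which equals the sample mean of $d(\theta,f_h,\mathbf x)$. It bounds this risk by $\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)$, using an indicator decomposition and a lemma argued by contradiction. It then asserts that $\epsilon_{\mathbf P_t}(\theta)\le\widehat\epsilon_h(\theta)+\phi$. Both steps can fail.

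The lemma (their Lemma A.1) says that, at a correctly classified source point, $d(\theta,f_h,\mathbf x)=1$ implies $r_\theta(\mathbf x)=1$. Its proof infers that a function constant on two coordinate slices through $\mathbf x$ is constant everywhere. The lemma is false for $\theta=f_m$ and $\mathbf x=11111$ in Appendix A.1.

The second step passes from a source average to a target expectation without an assumption relating them. For the model $\theta_C$ of Appendix A.4, $\widehat\epsilon_h(\theta_C)$ converges to $\mathbf P_s(C)$, whereas the target error is $\mathbf P_t(C)$.

Our proof needs no auxiliary risk and no substitute for that lemma beyond one direct application of **A3**. Its only probabilistic input is the classical bound (1), which the original theorem also assumes. In particular, it needs no uniform convergence for the worst-case losses $r_\theta$ or $d$.

## 4 Discussion

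**The target is fixed before sampling.** The model may depend on the training data, but $\mathbf P_t$ may not. The theorem therefore does not bound the risk under an attack adapted to the trained model, and it is consistent with the lower bounds of Montasser et al. [2019].

**Some assumptions play a small role.** The proof of Theorem 3.2 never uses the agreement of $f_m$ and $f_h$ on the source. It uses **A3** only for variants of the second kind.

**Necessity has a limited scope.** We do not claim that **A5** is necessary without **A6**, or for one particular $\Theta$. For example, (3) always holds for $\Theta=\{f_h\}$. Theorem 3.4(a) gives the criterion for an individual finite class.

## 5 Conclusion

The human-aligned generalization bound does not follow from its published assumptions. It becomes true when target examples can be paired with source examples as variants, and for separated features this condition is exact. The inequality is then the classical bound for an unseen target sample, combined with a comparison within each pair.

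## Appendix A: Proofs of the Theoretical Results

### A.1 Theorem 3.1 and Proof

**Theorem.** *Under **A1**–**A3**, a model can have $\widehat\epsilon_{\mathbf P_s}=c=0$ on every sample and $\epsilon_{\mathbf P_t}=1$.*

*Proof.* On $\{0,1\}^5$, let
$$f_h(\mathbf x)=x_1,\qquad f_m(\mathbf x)=(x_2\wedge x_3)\vee(x_4\wedge x_5),\qquad\Theta=\{f_h,f_m\}.$$
(This $f_m$ is the standard "tribes" function on two pairs.) Let $\mathbf P_s$ be uniform on $\{00000,11111\}$ and $\mathbf P_t$ uniform on $\{01111,10000\}$.

Assumption **A1** holds with (2). The two functions agree at both source points and disagree at both target points. This gives **A2**, $\widehat\epsilon_{\mathbf P_s}(f_m)=0$ and $\epsilon_{\mathbf P_t}(f_m)=1$. Assumption **A3** holds because $d(f,f,\mathbf x)=0$ for every $f$ and $\mathbf x$.

The two descriptions of the active set give the same possibilities at the source points.

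- At $11111$, the active set of $f_m$ is $\{2,3\}$ or $\{4,5\}$. However it is changed, the other pair remains $11$, so $f_m$ remains $1$.
- At $00000$, it consists of one index from each pair. However it is changed, each pair retains a zero, so $f_m$ remains $0$.

Hence $r_{f_m}=0$ at both source points, and $c(f_m)=0$. ∎

### A.2 Theorem 3.2 and Proof

**Theorem.** *Under **A1**–**A3** and **A5**, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies $\epsilon_{\mathbf P_t}(\theta)\le\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)+\phi$.*

*Proof.* Since $\mathbf x\in\mathcal Q(\mathbf x)$, every misclassified point has $r_\theta=1$. Therefore
$$\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)=\frac1n\sum_{j=1}^n r_\theta(\mathbf x^{(j)}).\tag{4}$$

Next, every variant $\mathbf z$ of $\mathbf x$ satisfies
$$|\theta(\mathbf z)-f_h(\mathbf z)|\le r_\theta(\mathbf x).\tag{5}$$
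Indeed, suppose $r_\theta(\mathbf x)=0$, so that $\theta$ takes the value $f_h(\mathbf x)=f_h(\mathbf z)$ throughout $\mathcal Q(\mathbf x)$. If $\mathbf z\in\mathcal Q(\mathbf x)$ or $\theta$ is constant, we are done. Otherwise, take $\mathbf w$ from the definition of a variant. Then $\theta(\mathbf w)=f_h(\mathbf w)\ne f_m(\mathbf w)$, so $d(\theta,f_m,\mathbf w)=1$, and **A3** gives $d(\theta,f_h,\mathbf w)=0$. As $\mathbf z\in\mathcal H(\mathbf w)$, it follows that $\theta(\mathbf z)=f_h(\mathbf z)$.

Finally, draw $n$ independent copies $(\mathbf x^{(j)},\mathbf z^{(j)})$ of the pair in **A5**. The $\mathbf x^{(j)}$ have the law of the training sample, and the $\mathbf z^{(j)}$ are *i.i.d.* from $\mathbf P_t$. By (1), (5) and (4), with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
$$\epsilon_{\mathbf P_t}(\theta)\le\frac1n\sum_{j=1}^n|\theta(\mathbf z^{(j)})-f_h(\mathbf z^{(j)})|+\phi\le\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)+\phi.$$
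The inequality between the outer terms involves only the $\mathbf x^{(j)}$, so it holds with at least this probability over the training sample. ∎

### A.3 Corollary 3.3 and Proof

**Corollary.** *For distribution-free $\phi$, assumption **A5** may be dropped at the cost of adding $\tau$, and the coefficient of $\tau$ is optimal.*

*Proof.* Set $\mathbf z'=\mathbf z$ if $\mathbf z$ is a variant of $\mathbf x$, and $\mathbf z'=\mathbf x$ otherwise. Every point is a variant of itself, so Theorem 3.2 applies with the law $\mathbf P'$ of $\mathbf z'$ as target. Since $\Pr[\mathbf z'\ne\mathbf z]\le\tau$, we have $\epsilon_{\mathbf P_t}(\theta)\le\epsilon_{\mathbf P'}(\theta)+\tau$ for all $\theta$.

For optimality, replace the target in Appendix A.1 by $(1-t)\mathbf P_s+t\mathbf P_t$, with $0<t\le1$. There is a pairing with $\mathbf z=\mathbf x$ with probability $1-t$, so $\tau\le t$. The model $f_m$ has target error $t$ and $\widehat\epsilon_{\mathbf P_s}=c=0$, while (2) tends to zero as $n\to\infty$. ∎

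### A.4 Theorem 3.4 and Proof

**Theorem.** *(a) Validity for a finite $\Theta$ is equivalent to $\epsilon_{\mathbf P_t}(\theta)\le\mathbb E_{\mathbf P_s}r_\theta$ on $\Theta$. (b) Under **A2** and **A6**, conditions (i)–(iii) are equivalent.*

*Proof of (a).* Identity (4) uses no assumptions. Hoeffding's inequality [1963] says that the mean of $n$ *i.i.d.* variables in $[0,1]$ falls more than $t$ below its expectation with probability at most $e^{-2nt^2}$. Apply it to each $r_\theta$ with $t=\phi$, and take a union bound over $\Theta$. Together with (4), this proves sufficiency.

Conversely, fix $\theta$ and $\delta$. By (4) and the law of large numbers, the right side of (3) converges in probability to $\mathbb E_{\mathbf P_s}r_\theta$. If $\epsilon_{\mathbf P_t}(\theta)$ exceeds this limit, the probability that (3) holds tends to zero.

*Proof of (b).* (i)⇒(ii). For a cell $C$, let $\theta_C$ equal $1-f_h$ on $C$ and $f_h$ elsewhere. If $\theta_C$ is correct at $\mathbf x$, then $\mathcal H(\mathbf x)$ is disjoint from $C$, so $d(\theta_C,f_h,\mathbf x)=0$. Thus $\{f_h,f_m,\theta_C\}$ satisfies **A3**.

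We have $\epsilon_{\mathbf P_t}(\theta_C)=\mathbf P_t(C)$. By **A6**, $r_{\theta_C}(\mathbf x)=\mathbb I[\mathbf x\in C]$ on the support of $\mathbf P_s$. Part (a) gives $\mathbf P_t(C)\le\mathbf P_s(C)$. Both sides sum to one over the cells, so equality holds for each cell.

(ii)⇒(iii). Draw $\mathbf x\sim\mathbf P_s$, and then draw $\mathbf z$ from $\mathbf P_t$ conditioned on the cell of $\mathbf x$. By (ii), this is well defined and $\mathbf z\sim\mathbf P_t$. By **A6**, some $\mathbf w\in\mathcal Q(\mathbf x)$ has $f_m(\mathbf w)\ne f_h(\mathbf x)$. The points $\mathbf x,\mathbf w,\mathbf z$ lie in one cell, so they have the same label and $\mathbf z\in\mathcal H(\mathbf w)$. Hence $\mathbf z$ is a variant of $\mathbf x$.

(iii)⇒(i). This is Theorem 3.2. ∎

## Appendix B: Additional Discussion of the Conventions

Nothing in this appendix is needed for the proofs above.

**Other readings do not rescue the printed claim.**

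- Enlarging $\Theta$ in Appendix A.1 does not help. It has at most $2^{32}$ elements, so both examples of $\phi$ still tend to zero.
- Taking $\mathcal X=\mathbb R^5$ does not help either. Apply the same functions to the bits $\mathbb I[x_i>1/2]$. The verbal description gives the same active sets, and the formula gives empty ones. In both cases $c(f_m)=0$.
- The original formula for $r$ leaves implicit that the other coordinates stay fixed. If they were free, every nonconstant model would have $r_\theta\equiv1$, and (3) would be vacuous for it. The claim would still fail for $\theta\equiv1$, with point masses at $11111$ and $00000$ as source and target.

**A3 is needed beyond the two supports.** On $\{0,1\}^3$, let $f_h=x_1$ and $f_m=x_2$. Let the source and target be the point masses at $110$ and $101$. Then **A5** holds, with $\mathbf w=100$. Let $\theta$ vanish only at $101$. It meets the condition in **A3** at $110$, where $d(\theta,f_m,110)=0$, and vacuously at $101$. Yet $\widehat\epsilon_{\mathbf P_s}(\theta)=c(\theta)=0$ and $\epsilon_{\mathbf P_t}(\theta)=1$.

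**The Rademacher term cannot in general be taken under the source.** The following example is in the spirit of Montasser et al. [2019], and uses the verbal description of active sets.

Write points as $(u,v)\in\{0,1\}^k\times\{0,1\}$. Let $f_h$ be the parity of $u$, and let $f_m=v$. In both domains, $u$ is uniform on the strings of odd parity. Set $v=1$ in the source and $v=0$ in the target. Then **A2** and **A5** hold.

For each set $E$ of odd strings, let $\theta_E$ vanish exactly on $E\times\{0\}$, and let $\Theta$ consist of these models. At any point with $v=1$, we have $d(\theta_E,f_m,\cdot)=0$. At a correctly classified point with $v=0$, the string $u$ is odd and outside $E$, so $d(\theta_E,f_h,\cdot)=0$. Thus **A3** holds.

All source losses vanish, so the source Rademacher complexity is zero. Now let $E$ consist of the odd strings absent from the training sample. Then
$$\widehat\epsilon_{\mathbf P_s}(\theta_E)=c(\theta_E)=0,\qquad\epsilon_{\mathbf P_t}(\theta_E)\ge1-n2^{1-k}.$$
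Taking $n$ large, and then $k$ large, violates (3) with the source complexity term.
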